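# POINTWISE MINIMAX EXPONENTS FOR FUNCTIONAL LINEAR REGRESSION WITH SPARSE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

A coefficient function $\beta(t)$ is easy to interpret when one of its derivatives vanishes over long stretches. We determine how accurately such a function can be estimated at a point. Suppose that its $d$th derivative, $d\ge2$, consists of at most $S\ge1$ spikes of bounded total size at unknown and unseparated locations, except on a given compact set $E$ where $\beta$ is only bounded in $L^2$. We assume Gaussian errors, a moment condition, and a covariance comparable to a stationary one whose spectrum decays regularly and at most exponentially. The minimax error at $t\notin E$ is then $n^{-\theta\kappa/2+o(1)}$. The factor $\kappa$ is explicit, and has a phase transition between the number of knots and the roughness of the predictor. The factor $\theta$ is the probability that planar Brownian motion started at $t$ leaves the predictor's strip of analyticity before hitting $E$. When $E$ is empty or contains an interval, we give necessary and sufficient conditions for the rate $n^{-1/2}$. We also find the price of adapting over finitely many models and the optimal length exponent of honest confidence intervals. For infinitely differentiable predictors, the unweighted $L_1$ penalty on $\beta^{(d)}$ has no polynomial worst-case rate in supremum norm at any polynomially large tuning parameter, meaning $\lambda\ge n^{-A}$.

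**1. Introduction.** The functional linear regression model relates a scalar response to a curve through

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\ldots,n.\tag{1}$$

Interpreting the fit means reading off values of $\beta(t)$, which is an ill-posed problem. Under finite smoothness assumptions the optimal rates are slower than $n^{-1/2}$ [Cai and Hall (2006), Hall and Horowitz (2007)]. They become logarithmic when the eigenvalues of the covariance decay exponentially [Johannes and Schenk (2013)].

James, Wang and Zhu (2009) proposed to assume instead that a derivative $\beta^{(d)}$ vanishes over large regions. Their FLiRTI method places an $L_1$ penalty on this derivative, and their theory suggests that sparsity may remove much of the ill-posedness. For example, they obtain the pointwise rate $n^{-1/3}\sqrt{\log n}$ for piecewise linear $\beta$. That theory needs a near-orthogonality condition on the design, which may fail for smooth curves [Koltchinskii and Minsker (2014)]. It also requires $\beta$ to be simple everywhere, although the motivation concerns functions that are simple only in places. So the basic question was left open. What does a sparse derivative buy for the estimation of $\beta(t)$?

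In this paper we answer that question for a wide class of predictors. The minimax exponent is a product of two factors. One measures how well a cluster of knots can hide near $t$. The other measures how well the unstructured part of $\beta$ can conceal that cluster from a distance. One consequence is that, for piecewise linear functions with two knots, no estimator has a uniform exponent above $1/4$ for any predictor in the class. Another is that the relevant size of the unstructured set is its logarithmic capacity. Under an exponentially decaying spectrum, a countable compact set costs nothing in the exponent, while the middle-thirds Cantor set costs a power of $n$.

Several earlier lines of work are related. Zhou, Wang and Wang (2013), Hall and Hooker (2016) and Lin et al. (2017) estimate regions where $\beta=0$. Koltchinskii and Minsker (2014) bound the prediction error for well-separated spikes. In inverse regression, Boysen, Bruns and Munk (2009) obtain root-$n$ rates for the parameters of a fixed step function. Bendory, Dekel and Feuer (2014) and De Castro and Mijoule (2015) recover splines with separated knots. The exponent $2S-1$ for $S$ colliding atoms is known from mixture models [Heinrich and Kahn (2018), Wu and Yang (2020)] and from super-resolution [Batenkov, Goldman and Yomdin (2021)]. Harmonic measure classically governs the stability of analytic continuation, including continuation with poles [Miller (1970), Trefethen (2020)]. We use both ideas, together with moduli of continuity within and between classes [Donoho (1994), Cai and Low (2004, 2005)]. We are not aware of an earlier determination of the minimax exponent with unseparated knots in model (1), with or without an unstructured part.

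Section 2 gives the model and the estimator, and Section 3 the optimal rates. Section 4 treats adaptation, confidence intervals and the $L_1$ penalty. Section 5 discusses limitations. All proofs are in the Appendices.

**2. Methodology.**

2.1. *The model.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2[0,1]$. The $X_i$ are independent copies of $X$, with $\mathbb E\|X\|^2<\infty$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$, $\sigma>0$, and independent of the curves. Let $\|g\|_K^2=\mathbb E\langle X,g\rangle^2$.

Fix an integer $d\ge2$ and $R>0$. For a compact $E\subset[0,1]$ and an integer $S\ge0$, let $\mathcal B(E,S)$ consist of all $\beta$ with $\|\beta\|\le R$ such that, in the sense of distributions,

$$\beta^{(d)}=\sum_{j=1}^S\gamma_j\delta_{t_j}\quad\text{on }(0,1)\setminus E,\qquad\sum_j|\gamma_j|\le R.\tag{2}$$

Off $E$, then, $\beta$ is a spline of degree $d-1$ with at most $S$ knots. The knots are unknown and may be arbitrarily close together. The case $E=\emptyset$ corresponds to the sparsity assumption of James, Wang and Zhu (2009). We exclude $d=1$ because two nearby jumps can change $\beta(t)$ by a constant without being detected.

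Fix $t\in(0,1)\setminus E$, and let $I=(l,r)$ be the component of $(0,1)\setminus E$ containing it. We study

$$r_n(E,S)=\inf_{T_n}\ \sup_{\beta\in\mathcal B(E,S)}\mathbb E|T_n-\beta(t)|,$$

where the infimum is over all estimators.

2.2. *Fitting the model.* We first compute a heavily undersmoothed ridge estimate,

$$\tilde\beta=\arg\min_{g\in L^2}\ \sum_i(Y_i-\langle X_i,g\rangle)^2+\|g\|^2.\tag{3}$$

Its values are unreliable, but its smooth averages are accurate. The averages we mainly use are given by the Cauchy transform

$$F_g(z)=\int_0^1\frac{g(s)}{s-z}\,ds.$$

For a height $b>0$ and a small $\delta>0$, define the seminorm

$$p(g)=\max_{0\le k\le d}\ \sup_{|x|\le1/\delta}|F_g^{(k)}(x+ib)|.\tag{4}$$

The final estimate $\hat\beta$ minimizes $p(\tilde\beta-g)$ over $g\in\mathcal B(E,S)$, to within $1/n$. Searching a countable dense subset makes this choice measurable. For rough predictors a second term is added to (4), as described in Appendix B.

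**3. Theoretical results.**

3.1. *The minimax exponent.* Let $\hat g(\xi)=\int_0^1g(s)e^{-i\xi s}ds$. We use two conditions.

A-1 There is $C_0$ such that $\mathbb E\{\|X\|^2\langle X,g\rangle^2\}\le C_0\|g\|_K^2$ for all $g$.

A-2 There is an even, positive, bounded and integrable function $f$, nonincreasing on $[0,\infty)$, such that $\|g\|_K^2$ is bounded above and below by constant multiples of $\|g\|_f^2=\int|\hat g|^2f$. Moreover, the limits

$$\alpha=\lim_{\xi\to\infty}\frac{\log\{1/f(\xi)\}}{2\log\xi}\in[1/2,\infty],\qquad a=\lim_{\xi\to\infty}\frac{\log\{1/f(\xi)\}}{2\xi}\in[0,\infty]$$

exist.

A-1 holds for Gaussian and for bounded predictors. A-2 compares $X$ with a stationary process of spectral density $f$. The number $\alpha$ is the degree of ill-posedness and $a$ is the half-width of the strip in which that process is analytic. Note that $\alpha<\infty$ forces $a=0$.

The first factor in the exponent is

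$$\kappa(N)=\begin{cases}1,&N\le d,\\[4pt]\dfrac{d-1}{\min\{N-1,\ \alpha+d-1/2\}},&N>d.\end{cases}$$

For the second, let $\theta_b(z)$ be the probability that planar Brownian motion started at $z\notin E$ reaches $\{|\operatorname{Im}z|=b\}$ before hitting $E$. Put $\theta_0=1$, and let $\theta_\infty$ be the probability of never hitting $E$. Finally, define

$$\rho(E,N)=\tfrac12\,\theta_a(t)\,\kappa(N)\quad(N\ge1),\qquad\rho(E,0)=\tfrac12\sup_{s\in I}\theta_a(s).\tag{5}$$

THEOREM 1. *Suppose that* A-1 *and* A-2 *hold with $a<\infty$. Then, for every compact $E$, every $t\in(0,1)\setminus E$ and every $S\ge0$,*

$$r_n(E,S)=n^{-\rho(E,2S)+o(1)}.$$

*If instead $a=\infty$ and $E$ has positive logarithmic capacity, then $r_n(E,S)=n^{-o(1)}$.*

When $\theta_a=1$, there are three regimes. If $2S\le d$, the exponent is $1/2$. If $d<2S\le\alpha+d+1/2$, it is $(d-1)/(4S-2)$ and does not depend on the predictor. For larger $S$ it is $(d-1)/(2\alpha+2d-1)$. The proof attains this last exponent using only the bound on $\sum|\gamma_j|$, so in that regime counting the knots gives no polynomial gain.

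When $0<a<\infty$, we have $\theta_a(t)>0$, with $\theta_a(t)=1$ exactly when $E$ has capacity zero. Hence simple structure in any neighborhood of $t$ already yields a polynomial rate. When $a=\infty$, even a short and distant unstructured interval rules out all polynomial rates.

3.2. *Exact orders and the parametric rate.* For $E=\emptyset$ and smooth predictors we can dispense with both A-2 and the $o(1)$. Let

$$\mathcal H=\Big\{\psi\in L^2:\ \|\psi\|_{\mathcal H}=\sup_{\|g\|_K\le1}\langle g,\psi\rangle<\infty\Big\}$$

be the reproducing kernel space of $X$. Put $m=2S+d$, and write $\kappa_\infty$ for $\kappa$ evaluated with $\alpha=\infty$.

A-3 Every polynomial of degree less than $m$ is a limit in $C^m[0,1]$ of members of $\mathcal H\cap C^m[0,1]$.

This condition is implied by A-2, and it also allows predictors of finite rank.

THEOREM 2. *Under* A-1 *and* A-3 *there is an estimator $\hat\beta\in\mathcal B(\emptyset,S)$ such that, uniformly over $\mathcal B(\emptyset,S)$,*

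$$\mathbb E|\hat\beta(t)-\beta(t)|\le Cn^{-\kappa_\infty(2S)/2},\qquad\mathbb E\|\hat\beta-\beta\|_\infty\le Cn^{-1/(2m+4)}.$$

*If also $\mathbb E\|X\|_{C^m}^2<\infty$, then $r_n(\emptyset,S)\asymp n^{-\kappa_\infty(2S)/2}$.*

The next result says when sparsity removes the ill-posedness completely.

THEOREM 3. *Suppose that* A-1 *and* A-2 *hold. Then $r_n(\emptyset,S)=O(n^{-1/2})$ if and only if $2S\le d$. If $E$ contains an interval, then $r_n(E,S)=O(n^{-1/2})$ if and only if $2S\le d$ and*

$$\int_0^\infty\frac{\log\{1/f(\xi)\}}{1+\xi^2}\,d\xi<\infty.\tag{6}$$

Condition (6) is Krein's criterion for a stationary process not to be perfectly predictable from its past.

COROLLARY 1. *Let $X$ be centered Gaussian with covariance $k(s-s')$, and let $d=2$ and $S\ge2$.*

(i) *If $k(u)=e^{-|u|}$, then $r_n(E,S)=n^{-1/5+o(1)}$ for every $E$.*

(ii) *If $k(u)=(1+u^2/\ell^2)^{-1}$, then $r_n(E,S)=n^{-\theta/(4S-2)+o(1)}$, where*

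$$\theta=\theta_{\ell/2}(t)\ge\frac2\pi\arcsin\tanh\frac{\pi\operatorname{dist}(t,E)}{\ell}.$$

(iii) *If $k(u)=e^{-u^2}$, then $r_n(\emptyset,S)\asymp n^{-1/(4S-2)}$, while $r_n(E,S)=n^{-o(1)}$ whenever $E$ has positive capacity.*

**4. Extensions.**

4.1. *Model selection.* In practice $E$ and $S$ are not known. Consider finitely many models $\mathcal B(E_j,S_j)$, with $t$ outside every $E_j$. Call exponents $\rho_j\ge0$ *simultaneously attainable* if, for each $\eta>0$, some estimator satisfies

$$\sup_{\beta\in\mathcal B(E_j,S_j)}P\big(|T_n-\beta(t)|>n^{-\rho_j+\eta}\big)\to0\qquad\text{for every }j.$$

THEOREM 4. *Under* A-1 *and* A-2 *with $a<\infty$, the exponents $\rho_j$ are simultaneously attainable if and only if*

$$\min(\rho_j,\rho_k)\le\rho(E_j\cup E_k,\ S_j+S_k)\qquad\text{for all }j,k.\tag{7}$$

If $a=0$, or if the models are nested, the minimax exponents satisfy (7), so adaptation is free in the exponent. Now suppose that $0<a<\infty$, that $S_1=S_2\ge1$, and that $E_1$ and $E_2$ are disjoint intervals. Avoiding both intervals is strictly less likely than avoiding either one, so (7) fails for the two minimax exponents. For such predictors, not knowing where $\beta$ is complicated costs a power of $n$.

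4.2. *Confidence intervals.* James, Wang and Zhu (2009) attach bootstrap intervals to their estimate. We ask how short an interval can be if it is *honest*, meaning that it covers $\beta(t)$ with probability at least $1-q$ for every $\beta\in\mathcal B(E,S)$. Here $0<q<1/2$. Say that $\beta_0$ has *$N$ spare knots* if it has exactly $S-N$ knots off $E$, none of them at $t$, and it satisfies both bounds involving $R$ strictly.

THEOREM 5. *Assume* A-1 *and* A-2 *with $a<\infty$, and let $\eta>0$. There is an honest interval whose length is $O_P(n^{-\rho(E,N)+\eta})$ at every $\beta_0$ with $N\ge1$ spare knots. At every such $\beta_0$, any honest interval satisfies*

$$\liminf_nP\big(\text{length}\ge n^{-\rho(E,N)-\eta}\big)\ge1-2q.$$

Thus, when $\theta_a=1$, the number of knots may be overstated by up to $d$ while keeping length $n^{-1/2+\eta}$. One further knot costs a power of $n$.

4.3. *The $L_1$ penalty.* The continuous, unweighted, single-derivative form of the FLiRTI lasso is

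$$\hat\beta_\lambda\in\arg\min_g\ \frac12\sum_i(Y_i-\langle X_i,g\rangle)^2+\lambda\|g^{(d)}\|_1,\tag{8}$$

where $\|g^{(d)}\|_1$ is the total mass of the measure $g^{(d)}$ on $(0,1)$.

THEOREM 6. *Suppose that $\mathbb E\|X\|^2_{C^k}<\infty$ for all $k$. For all $\eta,A>0$ there are $\beta_n\in\mathcal B(\emptyset,2)$ such that, with probability tending to one under $\beta_n$, every solution of* (8) *with $\lambda\ge n^{-A}$ satisfies $\|\hat\beta_\lambda-\beta_n\|_\infty\ge n^{-\eta}$.*

The bound is simultaneous in $\lambda$, so it covers cross-validation over this range. Under A-1 and A-3, Theorem 2 gives a polynomial rate for the same class and the same loss. The mechanism is the familiar one that a smooth dual certificate cannot change sign quickly [Duval and Peyré (2015)].

**5. Discussion.** A sparse derivative can turn a logarithmic rate into a polynomial or even parametric one. The gain is limited by two effects, colliding knots and unstructured behavior elsewhere, and (5) quantifies both.

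Our results keep $S$ and $d$ fixed, and Theorems 1, 4 and 5 identify exponents but not logarithmic factors. The estimators in those theorems use $R$ and the indices $a$ and $\alpha$. The confidence interval also uses $\sigma$ and the constants and function $f$ in A-1 and A-2. The estimators in Theorems 2 and 3 use test functions that depend on the covariance. For $S\ge1$ the fitting problem is nonconvex, and we make no claim about its computational cost. Theorem 6 does not cover the weighted, multiple-derivative or Dantzig versions of FLiRTI.

## APPENDIX A: PRELIMINARIES

Constants $C,c>0$ may depend on all fixed quantities, but not on $n$ or on the particular function being bounded.

The Kullback–Leibler divergence between the laws of the data under $\beta_1$ and $\beta_2$ is $n\|\beta_1-\beta_2\|_K^2/(2\sigma^2)$. If it is bounded, every estimator has risk at least $c|\beta_1(t)-\beta_2(t)|$ at one of the two functions. If it tends to zero, so does the total variation distance [Tsybakov (2009), Chapter 2]. We call this the two-point bound.

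LEMMA 1. *Under* A-1, *for all $\psi\in\mathcal H$,*

$$\mathbb E\langle\tilde\beta-\beta,\psi\rangle^2\le(\|\beta\|^2+\sigma^2)(1+C_0)\|\psi\|_{\mathcal H}^2/n.$$

PROOF. Let $\mathbb Xg=(\langle X_i,g\rangle)_{i\le n}$, $Q=\mathbb X^*\mathbb X+\mathrm{Id}$ and $s=\|Q^{-1/2}\psi\|$. We have $\tilde\beta-\beta=-Q^{-1}\beta+Q^{-1}\mathbb X^*\varepsilon$. Given the curves, $\langle\tilde\beta,\psi\rangle$ therefore has bias at most $\|\beta\|s$ and variance at most $\sigma^2s^2$.

For any $w\in\mathbb R^n$, write $\langle g,\psi\rangle=w\cdot\mathbb Xg+\langle g,\psi-\mathbb X^*w\rangle$. Maximizing over $g$ with $\langle g,Qg\rangle\le1$ gives

$$s^2\le|w|^2+\|\psi-\mathbb X^*w\|^2.$$

By the Riesz theorem, the mean-square closure of $\{\langle X,g\rangle\}$ contains a variable $Z$ with $\mathbb EZ^2=\|\psi\|^2_{\mathcal H}$ and $\mathbb E(ZX)=\psi$. By A-1 and Fatou's lemma, $\mathbb E(Z^2\|X\|^2)\le C_0\mathbb EZ^2$. Taking $w_i=Z_i/n$, where $Z_i$ is the copy of $Z$ belonging to $X_i$, gives $\mathbb Es^2\le(1+C_0)\|\psi\|^2_{\mathcal H}/n$. □

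We use the following standard facts about planar Brownian motion $B$ [Port and Stone (1978), Ransford (1995)].

(P1) Exit probabilities are harmonic in the starting point.

(P2) Suppose that $G$ is analytic near, and bounded on, the closure of an open subset of a strip. Then $\log|G(z)|\le\mathbb E_z\log|G(B_{\rm exit})|$, where $B_{\rm exit}$ is the exit point from that subset. This is the two-constants inequality.

(P3) A Borel set of capacity zero is almost surely not hit at positive times. A compact set of positive capacity is almost surely hit.

(P4) Apart from a subset of capacity zero, every point $e$ of a compact set is regular. That is, as $z\to e$, the probability of hitting the set before leaving a fixed neighborhood of $e$ tends to one. The endpoints of a segment are regular for the segment.

LEMMA 2. (i) *For $y\ge0$, Brownian motions $B$ from a real $x$ and $B'$ from $x+iy$ can be coupled so that $\operatorname{Re}B'=\operatorname{Re}B$ and $|\operatorname{Im}B'|\ge|\operatorname{Im}B|$ at all times. In particular, $\theta_b(x+iy)\ge\theta_b(x)$ for $y\le b$.*

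(ii) *For $0<b<b'<\infty$, we have $(b/b')\theta_b\le\theta_{b'}\le\theta_b$ on $I$. Also $\theta_b(x)\to1$ as $b\downarrow0$ for $x\in I$. If $E$ has positive capacity, then $\sup_I\theta_b\to0$ as $b\to\infty$.*

(iii) *For $0<b<\infty$, we have $\theta_b\le\theta_b(t)$ throughout at least one of $(l,t]$ and $[t,r)$.*

PROOF. (i) Use the same real part. Mirror the imaginary parts about $y/2$ until they meet, and let them agree afterwards.

(ii) From height $b$, the motion reaches height $b'$ before the real axis with probability $b/b'$. This gives the first claim. The second holds because $x$ is at positive distance from $E$. For the third, $\theta_b(x)\le\theta_b(x+i)$ when $b>1$. The right side decreases to zero by (P3), uniformly in $x\in[0,1]$ by Dini's theorem.

(iii) Let $s<t<s'$ lie in $I$, and stop the motion from $t$ when it leaves $(s,s')\times(-b,b)$. The strong Markov property and (i) give $\theta_b(t)\ge\min\{\theta_b(s),\theta_b(s')\}$. So $\theta_b$ cannot exceed $\theta_b(t)$ on both sides of $t$. □

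## APPENDIX B: THE UPPER BOUND

Let $\mathcal G(E,N)$ be the class $\mathcal B(E,N)$ with $R$ replaced by $2R$.

LEMMA 3. *Assume* A-1 *and* A-2 *with $a<\infty$, and fix $E$, $N$ and $\eta>0$. There are continuous seminorms $p_n\ge p$, with $p$ of the form* (4), *such that $\mathbb Ep_n(\tilde\beta-\beta)^2\le C/n$ whenever $\|\beta\|\le R$, and*

$$|g(t)|\le Cn^{-\rho(E,N)+\eta}\{1+\sqrt n\,p_n(g)\}\qquad\text{for all }g\in\mathcal G(E,N).\tag{9}$$

*If $N\ge1$, then* (9) *remains true, with the same $p_n$ and a larger $C$, when $g$ has a bounded number of further knots outside a fixed neighborhood of $t$ and its total mass is still at most $2R$.*

PROOF. *Step 1: the stochastic error.* For $\operatorname{Im}z>0$ we have $F_g(z)=i\int_0^\infty\hat g(\xi)e^{i\xi z}d\xi$. By Cauchy–Schwarz, A-2 and Lemma 1, applied to real and imaginary parts,

$$\mathbb E|F^{(k)}_{\tilde\beta-\beta}(x+iy)|^2\le\frac Cn\int_0^\infty\frac{\xi^{2k}e^{-2y\xi}}{f(\xi)}\,d\xi.\tag{10}$$

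The integral is finite for $y>a$. Fix $b>a$. The mean value inequality on discs of radius $(b-a)/2$ then gives $\mathbb Ep(\tilde\beta-\beta)^2\le C/n$.

*Step 2: removing the poles.* Let $g\in\mathcal G(E,N)$, $F=F_g$ and $E'=E\cup\{0,1\}$. Fix $x\in I$ and $\delta<\min\{b,\operatorname{dist}(x,E')\}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one near $E'$ and vanishes at distance at least $\delta/2$ from $E'$. Extend $g$ by zero. Then $F^{(d)}(z)$ is the distribution $g^{(d)}$ applied to $1/(s-z)$, so

$$F^{(d)}(z)=\sum_{j=1}^N\frac{\gamma_j\{1-\chi(t_j)\}}{t_j-z}+(-1)^d\int g(s)\,\partial_s^d\Big\{\frac{\chi(s)}{s-z}\Big\}ds.$$

The last term is analytic for $\operatorname{dist}(z,E')>\delta/2$, and bounded by $C$ for $\operatorname{dist}(z,E')\ge\delta$. In particular,

$$|F^{(d)}(x+iy)|\le C/y,\qquad0<y\le b+1.\tag{11}$$

Moreover, $G(z)=F^{(d)}(z)\prod_{j\le N}(z-t_j)$ is analytic near, and bounded by $C$ on,

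$$D=\{z:\ |\operatorname{Im}z|\le b,\ |\operatorname{Re}z|\le1/\delta,\ \operatorname{dist}(z,E')\ge\delta\}.$$

Since $g$ is real, $|G|\le Cp(g)$ on both horizontal sides of $D$. Also $p(g)\le C$.

Let $\omega(z)$ be the probability of leaving $D$ through those two sides. The coupling in Lemma 2(i) gives $\omega(x+iy)\ge\omega(x)$. Hence (P2) yields

$$|F^{(d)}(x+iy)|\le Cp(g)^{\omega(x)}y^{-N},\qquad0<y\le b.\tag{12}$$

Further knots at a fixed distance from $x$ contribute factors $|x+iy-t_j|$ that are bounded below, so they only change $C$.

Almost surely, a path that reaches height $\pm b$ without hitting $E$ is bounded and stays at positive distance from $E'$ until then. Thus $\omega(x)\to\theta_b(x)$ as $\delta\downarrow0$. By Lemma 2(ii), we can choose $b$ and then $\delta$ so that $\omega(x)$ is as close to $\theta_a(x)$ as we wish.

*Step 3: returning to the real axis.* The function $g$ is continuous at $x$, so the Poisson integral $\pi^{-1}\operatorname{Im}F(x+iy)$ tends to $g(x)$ as $y\downarrow0$. Taylor's formula about $x+ih$ gives, for every $h>0$,

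$$\pi|g(x)|\le\sum_{k<d}h^k|F^{(k)}(x+ih)|+\int_0^hy^{d-1}|F^{(d)}(x+iy)|\,dy.\tag{13}$$

Suppose that $N=0$. Then (12) and (13) with $h=b$ give $|g(x)|\le Cp(g)^{\omega(x)}$. Apply this at $d$ distinct points of $I$ where $\theta_a$ is close to its supremum. Since $g$ is a polynomial of degree less than $d$ on $I$, interpolation bounds $g(t)$.

Suppose that $N\ge1$. Take $x=t$ and $\nu\in(0,1)$ with $\nu(N-1)<d-1$. A weighted geometric mean of (11) and (12) gives

$$|F^{(d)}(t+iy)|\le Cp(g)^{\nu\omega(t)}y^{-1-\nu(N-1)}.$$

This is integrable against $y^{d-1}$, so (13) with $h=b$ yields $|g(t)|\le Cp(g)^{\nu\omega(t)}$. Here $\nu$ can be arbitrarily close to $\kappa_\infty(N)$.

For $0\le u\le1$ we have $p^u\le n^{-u/2}(1+\sqrt np)$. This proves (9), with $p_n=p$, whenever $\kappa(N)=\kappa_\infty(N)$.

*Step 4: rough predictors.* In the remaining case $\alpha<\infty$, $\theta_a=1$ and $\kappa(N)=(d-1)/(\alpha+d-1/2)$. Take $\alpha'>\alpha$ and $h=n^{-1/(2\alpha'+2d-1)}$, and set

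$$p_n(g)=p(g)+h^{\alpha'+1/2}\sum_{k<d}h^k|F_g^{(k)}(t+ih)|.$$

Since $1/f(\xi)\le C(1+\xi)^{2\alpha'}$, (10) gives $\mathbb Ep_n(\tilde\beta-\beta)^2\le C/n$. By (11) and (13),

$$|g(t)|\le Ch^{d-1}\{1+\sqrt np_n(g)\}.$$

This is (9) when $\alpha'$ is close to $\alpha$. □

## APPENDIX C: THE LOWER BOUND

Consider two models, and put $E=E_1\cup E_2$ and $N=S_1+S_2$. The interval $I=(l,r)$ and the function $\theta_b$ refer to $E$. Define the closed subspaces

$$U_j=\{u\in L^2:\ u=0\text{ on }I,\ \ u^{(d)}=0\text{ on }(0,1)\setminus E_j\},\qquad j=1,2.$$

LEMMA 4. *Fix $0<b<\infty$ and $\eta>0$. Let $\psi$ be analytic near, and bounded by a fixed constant on, the strip $|\operatorname{Im}z|\le b$. Suppose that $|\langle u,\psi\rangle|\le\tau\|u\|$ for all $u\in U_1\cup U_2$, where $0<\tau\le1$. Then, with $C$ independent of $\psi$ and $\tau$:*

(i) *$|\psi(z)|\le C\tau^{1-\theta_b(z)-\eta}$ on any fixed compact subset of $\{|\operatorname{Im}z|<b\}\setminus E$;*

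(ii) *$\sup_J|\psi|\le C\tau^{1-\sup_J\theta_b-\eta}$ for any fixed open interval $J\subset I$.*

PROOF. It suffices to obtain the bounds with a multiple of $\eta$.

(i) Let $E_-=E\cap[0,l]$. For $e\in E_-$, the indicator of $[0,e]$ belongs to $U_1\cup U_2$. Hence the function

$$\Psi(z)=(z+2ib)^{-1}\int_0^z\psi$$

is bounded by $C\tau$ on $E_-$, and it is bounded by $C$ on the strip. By (P2) and (P4), each regular point of $E_-$ is the center of a disc on which $|\Psi|\le C\tau^{1-\eta}$. The disc does not depend on $\psi$ or $\tau$. Cauchy's estimate gives $|\psi|\le C\tau^{1-\eta}$ on the concentric disc of half the radius, with $C$ depending on the disc. The same argument, using $\int_z^1\psi$, applies to $E\cap[r,1]$.

Countably many of the smaller discs cover $E$, apart from a set of capacity zero. Let $O$ be a finite union of them. Consider the event that the motion hits $E$ before leaving the strip, and first does so outside $O$. By (P3), its probability from the starting point $t$ can be made arbitrarily small by enlarging $O$. The strip with $E$ removed is connected, so by (P1) and Harnack's inequality this probability can be made at most $\eta$ throughout the given compact set.

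The motion from $z$ therefore exits in $E\cap O$ with probability at least $1-\theta_b(z)-\eta$. Now (P2) gives $|\psi(z)|\le C\tau^{1-\theta_b(z)-2\eta}$.

(ii) Choose a compact subinterval $J'\subset J$ such that, from every point of $J$, the motion hits $J'$ before leaving the strip with probability at least $1-\eta$. This is possible by translation invariance and the regularity of the endpoints of a segment. Bound $\psi$ on $J'$ by (i), and apply (P2) in the strip with $J'$ removed. □

LEMMA 5. *Assume* A-2, *with any $a\in[0,\infty]$, and let $\eta>0$. For all large $n$ there are $\beta_j\in\mathcal B(E_j,S_j)$, $j=1,2$, depending on $n$, with*

$$n\|\beta_1-\beta_2\|_K^2\to0,\qquad|\beta_1(t)-\beta_2(t)|\ge n^{-\rho(E,N)-\eta}.$$

PROOF. Again a multiple of $\eta$ suffices. Put $\tau=n^{-1/2}$ and

$$\Delta(g)^2=\min_{u_1\in U_1,\,u_2\in U_2}\Big\{\|g+u_1+u_2\|_f^2+\tau^2\|u_1\|^2+\tau^2\|u_2\|^2\Big\}.$$

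We shall construct $g=g_1-g_2$, where $g_j$ is a spline on $[0,1]$ with at most $S_j$ knots and with norm and mass at most $R/2$, such that $\Delta(g)=o(\tau)$. The minimizers then satisfy $\|u_j\|\to0$. So $\beta_1=g_1+u_1$ and $\beta_2=g_2-u_2$ lie in the required classes, $n\|\beta_1-\beta_2\|_K^2\to0$, and $\beta_1(t)-\beta_2(t)=g(t)$.

*A cluster of knots.* When $N>d$, put $k=N-1-d$ and

$$\phi(x)=\sum_{j=0}^{N-1}(-1)^j\binom{N-1}{j}\frac{(x-j)_+^{d-1}}{(d-1)!},\qquad g_h(s)=ch^{d-1}\phi\Big(1+\frac{s-t}h\Big).$$

The function $\phi$ is the $k$th derivative of the $(N-1)$-fold convolution of $1_{[0,1]}$. Hence $g_h$ is supported within $Nh$ of $t$, and $g_h(t)=ch^{d-1}/(d-1)!$. Its $N$ truncated powers have coefficients that do not depend on $h$. For small $c$ they can therefore be divided between $g_1$ and $-g_2$. Integration by parts gives

$$|\langle g_h,\psi\rangle|\le Ch^{N-1}\sup_{|s-t|\le Nh}|\psi^{(k)}(s)|,\tag{14}$$

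and the convolution formula gives $|\hat g_h(\xi)|\le Ch^d\min(|h\xi|^k,|h\xi|^{-1})$.

*The case $a=0$.* We use $\Delta(g)\le\|g\|_f$. If $N\le d$, take the constant function $g=\tau^{1+\eta}$. If $N>d$, take $0<\alpha'<\alpha$ with $\alpha'\ne k+1/2$, so that $f(\xi)\le C(1+|\xi|)^{-2\alpha'}$. Splitting the integral at $|\xi|=1/h$ gives

$$\|g_h\|_f\le Ch^{\min(N-1,\ \alpha'+d-1/2)}.$$

Choose $h$ so that this power of $h$ equals $\tau^{1+\eta}$. Taking $\alpha'$ close to $\alpha$, or large if $\alpha=\infty$, gives the required size of $g_h(t)$.

*The case $a>0$.* Now $\alpha=\infty$. Fix $0<b<a$. For any $g$ with $\Delta=\Delta(g)>0$, let $w=g+u_1+u_2$ be formed from the minimizers, and set

$$\psi(z)=\Delta^{-1}\int\hat w(\xi)f(\xi)e^{i\xi z}d\xi.$$

This function is analytic for $|\operatorname{Im}z|<a$. Since $\|w\|_f\le\Delta$, it is bounded by $(\int fe^{2b|\xi|}d\xi)^{1/2}$ for $|\operatorname{Im}z|\le b$. The first-order conditions are

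$$\langle u,\psi\rangle=-\tau^2\langle u,u_j\rangle/\Delta,\qquad u\in U_j.$$

They imply $|\langle u,\psi\rangle|\le\tau\|u\|$ and $\langle g,\psi\rangle=\Delta$. Thus Lemma 4 can be used to bound $\Delta(g)$. There are three subcases.

If $N=0$, take the constant $g=\tau^{\sup_I\theta_b+2\eta}$. Its restrictions to $[0,l]$ and $[r,1]$ belong to $U_1\cup U_2$, so they contribute $o(\tau)$ to $\langle g,\psi\rangle$. By Lemma 4(ii), its restriction to $I$ contributes $O(\tau^{1+\eta})$.

If $1\le N\le d$, Lemma 2(iii) and symmetry allow us to assume that $\theta_b\le\theta_b(t)$ on $(l,t]$. Choose $t'\in(t,r)$ with $\theta_b\le\theta_b(t)+\eta$ on $J=(l,t')$, and take the one-knot spline

$$g(s)=\tau^{\theta_b(t)+3\eta}(t'-s)_+^{d-1}.$$

The same argument, with Lemma 4(ii) applied to $J$, gives $\Delta(g)=o(\tau)$.

If $N>d$, apply Lemma 4(i) on a small fixed disc about $t$. Cauchy's estimate and (14) give

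$$\Delta(g_h)\le Ch^{N-1}\tau^{1-\theta_b(t)-2\eta}.$$

Take $h^{N-1}=\tau^{\theta_b(t)+3\eta}$.

In each subcase $g(t)$ has the required size, with $\theta_b$ in place of $\theta_a$. By Lemma 2(ii), it suffices to take $b$ close to $a$, or large if $a=\infty$. If $E$ has capacity zero, then $\theta_b=\theta_a=1$ already. □

## APPENDIX D: PROOFS OF THEOREMS 1, 4 AND 5

PROOF OF THEOREM 1. Lemma 5, with both models equal to $\mathcal B(E,S)$, and the two-point bound give $r_n\ge cn^{-\rho(E,2S)-\eta}$.

If $a<\infty$, let $\hat\beta$ be as in Section 2.2, using the seminorm $p_n$ of Lemma 3. Then $\hat\beta-\beta\in\mathcal G(E,2S)$ and

$$p_n(\hat\beta-\beta)\le2p_n(\tilde\beta-\beta)+1/n.$$

Taking expectations in (9) gives $r_n\le Cn^{-\rho(E,2S)+\eta}$.

If $a=\infty$ and $E$ has positive capacity, then $\rho=0$. The upper bound holds because $\beta(t)$ is bounded on $\mathcal B(E,S)$. Indeed, on $I$ the function $\beta$ is a bounded sum of truncated powers plus a polynomial of degree less than $d$ with bounded $L^2$ norm. □

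PROOF OF THEOREM 4. Suppose that (7) fails for $j,k$. For small $\eta$, Lemma 5 gives members of the two models whose laws merge in total variation, and whose values at $t$ differ by more than $n^{-\rho_j+\eta}+n^{-\rho_k+\eta}$. No estimator can be that accurate at both.

Conversely, assume (7). Let $p_n$ be the sum of the seminorms of Lemma 3 over all pairs $(E_j\cup E_k,S_j+S_k)$, with $\eta/2$ in place of $\eta$. Call a model feasible if it contains a $g$ with $p_n(\tilde\beta-g)<n^{-1/2}\log n$. Select a feasible model $k$ with the largest $\rho_k$, and report $g(t)$ for such a $g$. If no model is feasible, report zero.

Let $\beta\in\mathcal B(E_j,S_j)$. With probability tending to one, uniformly in $\beta$, we have $p_n(\tilde\beta-\beta)<n^{-1/2}\log n$. Then model $j$ is feasible, so $\rho_k\ge\rho_j$. By (7), $\rho(E_j\cup E_k,S_j+S_k)\ge\rho_j$. Applying (9) to $g-\beta$ bounds the error by $Cn^{-\rho_j+\eta/2}\log n$. □

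PROOF OF THEOREM 5. Let $p_n$ be the sum of the seminorms of Lemma 3 for $N=1,\ldots,S$, and let

$$\mathcal C=\{g\in\mathcal B(E,S):\ p_n(\tilde\beta-g)<C_1n^{-1/2}\}.$$

Report the smallest closed interval containing $\{g(t):g\in\mathcal C\}$. For large $C_1$ it is honest by Chebyshev's inequality. At $\beta_0$ we have $\sup_{g\in\mathcal C}p_n(g-\beta_0)=O_P(n^{-1/2})$.

Surround the $S-N$ knots of $\beta_0$ by disjoint open intervals in $(0,1)\setminus E$ that avoid a neighborhood of $t$. We claim that, for some $c>0$, every $g\in\mathcal B(E,S)$ with $p(g-\beta_0)<c$ has a knot in each of these intervals. Otherwise there is a bounded sequence $g_k$, all polynomials of degree less than $d$ on one of the intervals, with $p(g_k-\beta_0)\to0$. A weak limit point $g$ is also such a polynomial there, and $F_{g-\beta_0}$ vanishes on a segment. Hence $F_{g-\beta_0}$ vanishes in the upper half-plane and $g=\beta_0$, which is a contradiction.

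So, with probability tending to one, every $g-\beta_0$ with $g\in\mathcal C$ has at most $N$ knots near $t$ and at most $2S$ in all. The last assertion of Lemma 3 gives the bound on the length.

For the converse, apply Lemma 5 to the models $(E,N)$ and $(E,0)$, with $R$ replaced by a small number. Then $\beta_0+\beta_1-\beta_2\in\mathcal B(E,S)$, and the law of the data under this function merges with that under $\beta_0$. Under $\beta_0$, an honest interval therefore contains the values of both functions at $t$ with probability at least $1-2q-o(1)$. □

## APPENDIX E: PROOFS OF THEOREMS 2 AND 3 AND COROLLARY 1

The next lemma is a moment comparison by Newton interpolation, in the spirit of Wu and Yang (2020). Fix $\delta>0$ with $\operatorname{dist}(t,I^c)>(3N+4)\delta$. Let $\varphi$ be a smooth probability density supported in $[-\delta,\delta]$, and put $h_j=3(j+1)\delta$. Let $\mathcal T$ be the finite set of functions

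$$\varphi^{(k)}(\cdot-t+h_j)\quad(0\le k<d),\qquad\varphi^{(d)}*\big(s^k1_{\{|s-t|\le h_j\}}\big)\quad(0\le k<N),$$

for $0\le j\le N$.

LEMMA 6. *For $g\in\mathcal G(E,N)$, let $\tau=\max_{\psi\in\mathcal T}|\langle g,\psi\rangle|$. Then $|g(t)|\le C\tau^{\kappa_\infty(N)}$.*

PROOF. The $N+1$ sets $\{s:\big||s-t|-h_j\big|\le\delta\}$ are disjoint, so one of them contains no knot. Fix that $j$. On the left component of this set, $g$ equals a polynomial $P$ of degree less than $d$. The first family of test functions gives a triangular linear system for the coefficients of $P$, so they are $O(\tau)$.

Let $\mu$ be the restriction of $g^{(d)}$ to $|s-t|<h_j$. The second family gives $\int(\varphi*s^k)\,d\mu=O(\tau)$ for $k<N$. Since $\varphi*s^k$ is monic of degree $k$, the moments of $\mu$ of order less than $N$ are $O(\tau)$.

Now interpolate a function $v$ at the atoms of $\mu$, of which there are at most $N$. A divided difference of order $k$ is at most $\|v^{(k)}\|_\infty/k!$, so Newton's formula gives

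$$\Big|\int v\,d\mu\Big|\le C\tau\max_{k<N}\|v^{(k)}\|_\infty.\tag{15}$$

We have $g(t)=P(t)+\int w\,d\mu$, where $w(s)=(t-s)_+^{d-1}/(d-1)!$. If $N\le d$, apply (15) to $w$.

If $N>d$, apply it to $v(s)=w(s)\chi\{(t-s)/h\}$, where $0<h\le1$ and $\chi$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Since $|w-v|\le Ch^{d-1}$, we obtain

$$|g(t)|\le C(h^{d-1}+\tau h^{d-N}).$$

As $\tau$ is bounded, optimizing over $h\le1$ finishes the proof. □

PROOF OF THEOREM 2. Let $g\in\mathcal G(\emptyset,2S)$ and $\tau_0=\max_{k<m}|\langle g,s^k\rangle|$. We first show that

$$|\langle g,\psi\rangle|\le C_2\tau_0\|\psi\|_{C^m}\qquad\text{for all }\psi\in C^m.\tag{16}$$

Let $\Psi$ be the $d$-fold antiderivative of $\psi$ starting from zero. Let $P$ be its Hermite interpolant at the knots of $g$ and, with multiplicity $d$, at $0$ and $1$. Then $\deg P<m+d$, and by Newton's formula the coefficients of $P$ are at most $C\|\psi\|_{C^m}$. Integration by parts gives $\langle g,(\Psi-P)^{(d)}\rangle=0$. Thus $\langle g,\psi\rangle=\langle g,P^{(d)}\rangle$, which proves (16).

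By A-3, choose $\psi_k\in\mathcal H$ with $\|\psi_k-s^k\|_{C^m}\le1/(2C_2)$ for $k<m$. Put $p'(g)=\max_k|\langle g,\psi_k\rangle|$. Then (16) gives $\tau_0\le p'(g)+\tau_0/2$, so $\tau_0\le2p'(g)$. Together, (16) and Lemma 6 now yield

$$|g(t)|\le Cp'(g)^{\kappa_\infty(2S)}.$$

The function $g$ also has a bounded Lipschitz constant. Testing it against smooth densities supported on intervals of length $h$ gives $\|g\|_\infty\le C\{h+p'(g)h^{-m-1}\}$. Hence $\|g\|_\infty\le Cp'(g)^{1/(m+2)}$.

Define $\hat\beta$ as in Section 2.2, with $p'$ in place of $p$. Both upper bounds follow from Lemma 1 and Jensen's inequality.

For the lower bound when $2S\le d$, apply the two-point bound to the constants $0$ and $n^{-1/2}$. When $2S>d$, (14) with $N=2S$ and $\psi=X$ gives $\|g_h\|_K\le Ch^{2S-1}$. Take $h^{2S-1}=n^{-1/2}$, and apply the two-point bound to the functions $g_1,g_2$ with $g_h=g_1-g_2$. □

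PROOF OF THEOREM 3. If $2S>d$, then $\rho(E,2S)<1/2$, and Lemma 5 rules out the rate $n^{-1/2}$. So assume $2S\le d$. By Parseval's identity and A-2, the restriction to $[0,1]$ of any function $\psi$ on $\mathbb R$ with $\int|\hat\psi|^2/f<\infty$ lies in $\mathcal H$.

*The case $E=\emptyset$.* Take a real function $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(0)=1$. The functions $s^k\chi(s/M)$ lie in $\mathcal H$ and tend to $s^k$ in $C^m[0,1]$ as $M\to\infty$. So A-2 implies A-3, and Theorem 2 applies.

*Sufficiency of* (6). We use a classical construction [Koosis (1988), Chapter IV]. Let

$$w(\xi)=\tfrac12\log\{f(0)/f(\xi)\}+(d+1)\log(1+\xi),\qquad\xi_k=\inf\{\xi\ge1:w(\xi)\ge k\}.$$

Then $\sum_{k\ge1}1/\xi_k\le\int_1^\infty w(\xi)\xi^{-2}d\xi<\infty$. Let $\varphi$ be the convolution of the uniform densities on $[-e/\xi_k,e/\xi_k]$, $k\ge k_0$. It is smooth, and it is supported in $[-\delta,\delta]$ for large $k_0$.

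Each factor of $\hat\varphi(\xi)$ is at most one in modulus, and at most $1/e$ when $\xi_k\le|\xi|$. Hence $|\hat\varphi(\xi)|\le Ce^{-w(|\xi|)}$. Every $\psi\in\mathcal T$ then satisfies $|\hat\psi|^2/f\le C(1+|\xi|)^{-2}$, so $\mathcal T\subset\mathcal H$. By Lemmas 1 and 6, the estimator of Section 2.2 with the seminorm $\max_{\psi\in\mathcal T}|\langle\cdot,\psi\rangle|$ has risk $O(n^{-1/2})$.

*Necessity of* (6). We use Levinson's theorem [Koosis (1988), Section VII.A]. Let $W$ be positive and nondecreasing with $\int_1^\infty\xi^{-2}\log W(\xi)\,d\xi=\infty$, and let $\mu$ be a complex measure with $\int W(|\xi|)\,d|\mu|<\infty$. If the Fourier transform of $\mu$ vanishes on an interval, then $\mu=0$.

Suppose that (6) fails, and let $J\subset E$ be an interval. Then $\alpha=\infty$, so $\int f^{1/2}<\infty$. If $v\in L^2(f\,d\xi)$ is orthogonal to $\hat u$ for all $u\in L^2(J)$, then the Fourier transform of $vf\,d\xi$ vanishes on an interval. Cauchy–Schwarz gives $\int|v|f^{3/4}<\infty$, so Levinson's theorem with $W=f^{-1/4}$ shows that $v=0$. These transforms $\hat u$ are therefore dense in $L^2(f\,d\xi)$.

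It follows that for each $M$ there is $u\in L^2(J)$ with $\|1+u\|_K\le1/M$. We may take $u$ real because $f$ is even. For large $n$, both $0$ and $Mn^{-1/2}(1+u)$ lie in $\mathcal B(E,S)$. The two-point bound gives $\liminf\sqrt n\,r_n\ge cM$, with $c$ independent of $M$. Thus $\sqrt n\,r_n\to\infty$. □

PROOF OF COROLLARY 1. The three covariances have $\alpha=1$, $a=\ell/2$ and $a=\infty$, respectively, so the rates follow from Theorems 1 and 2. It remains to bound $\theta_a(t)$, which equals one if $E$ is empty.

Otherwise, translate $t$ to zero and enlarge $E$ to $\{x\in\mathbb R:|x|\ge\delta\}$, where $\delta=\operatorname{dist}(t,E)$. Put $u=\tanh\{\pi\delta/(2a)\}$. The map $z\mapsto\coth\{\pi z/(2a)\}$ takes the slit strip conformally onto the complement of $[-1/u,1/u]$ in the Riemann sphere. It sends $0$ to $\infty$ and the edges of the strip to $[-1,1]$. Harmonic measure from $\infty$ is the arcsine law, which gives $[-1,1]$ the mass $(2/\pi)\arcsin u$. □

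## APPENDIX F: PROOF OF THEOREM 6

Choose $\zeta>0$ with $3\zeta(d-1)<\eta$. Put $h=n^{-3\zeta}$, $\gamma=R/2$ and

$$\beta_n(s)=\gamma\,\frac{(s-t)_+^{d-1}-(s-t-h)_+^{d-1}}{(d-1)!}.$$

For a solution of (8), define

$$\psi=\lambda^{-1}\mathbb X^*(Y-\mathbb X\hat\beta_\lambda),\qquad v(x)=\int_x^1\frac{(s-x)^{d-1}}{(d-1)!}\psi(s)\,ds,$$

so that $\psi=(-1)^dv^{(d)}$. Optimality under adding one knot gives $|v|\le1$. Optimality under rescaling gives $\langle\hat\beta_\lambda,\psi\rangle=\|\hat\beta_\lambda^{(d)}\|_1$. Comparison with $g=0$ gives $|Y-\mathbb X\hat\beta_\lambda|\le|Y|$.

Hence, for every $k$ and uniformly in $\lambda\ge n^{-A}$,

$$\|v\|_{C^k}\le Cn^A|Y|\Big(\sum_i\|X_i\|_{C^k}^2\Big)^{1/2}=O_P(n^{A+1}).$$

Take $k>\max\{d,(A+1)/\zeta\}$, and use the Landau–Kolmogorov inequality $\|v^{(j)}\|_\infty\le C\|v\|_\infty^{1-j/k}\|v\|_{C^k}^{j/k}$. With probability tending to one, every solution then satisfies $\|v'\|_\infty\le n^\zeta$ and $\|\psi\|_\infty\le n^{d\zeta}$.

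On this event, suppose that $\|\hat\beta_\lambda-\beta_n\|_\infty<n^{-\eta}$, which is $o(h^{d-1})$. Since $3(d-1)>d$,

$$\|\hat\beta_\lambda^{(d)}\|_1=\gamma\{v(t)-v(t+h)\}+\langle\hat\beta_\lambda-\beta_n,\psi\rangle\le\gamma hn^\zeta+h^{d-1}n^{d\zeta}\to0.$$

On the other hand, take $\chi\in C_c^\infty(-1,1)$ with $|\chi|\le\chi(0)=1$, and put $\chi_h=\chi\{(\cdot-t)/h\}$. Then $\int\chi_h\,d\beta_n^{(d)}=\gamma$. Integration by parts gives

$$\|\hat\beta_\lambda^{(d)}\|_1\ge\gamma-\|\hat\beta_\lambda-\beta_n\|_\infty\int|\chi_h^{(d)}|\ge\gamma-Cn^{-\eta}h^{1-d}\to\gamma.$$

The two displays contradict each other for large $n$. □
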